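# Reachable Distributions of Uncertain Mechanical Systems with Serial Hardening Springs, and a Variance Gap for Polynomial Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which state distributions one open-loop force of unrestricted size can approximately produce in a class of nonlinear mechanical systems with uncertain parameters and initial state. The class consists of linear structures with arbitrary damping, fitted with odd polynomial hardening springs of a common degree that the force reaches one after another. It contains the Duffing oscillator and Fermi–Pasta–Ulam–Tsingou chains. The parameters range over any compact set. Suppose that any two scenarios can be steered independently, a condition that we reduce to linear algebra. We prove that, in any fixed time, the flow then approximates every parameter-dependent deformation of phase space allowed by Liouville's theorem and, where there is one, by the symplectic form. For compactly supported initial laws without conditional atoms, this gives the reachable compactly supported laws and the infimum of the terminal variance in closed form.

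We also show that Polynomial Chaos can miss this limit. For a Duffing oscillator with independent Gaussian stiffness, initial position and initial velocity, the infimum of the terminal variance in the Hermite–Galerkin model of total order $r$ is exactly $1/r$ times Liouville's lower bound for the true system.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\lambda\in\Lambda$ | Uncertain parameter |
| $x=(q,v)\in\mathbb R^n$ | Positions and velocities |
| $\Phi_u^T(\lambda,x)$ | State at time $T$ under the scalar input $u$ |
| $A,\ b$ | Linear part of the dynamics and input vector |
| $c_j,\ e_j,\ \varphi_j$ | Normalized elongation, direction and force law of spring $j$ |
| $N_j,\ \Gamma_{ij},\ \kappa$ | $e_jc_j$, $\ c_iAe_j$, $\ \operatorname{tr}A/n$ |
| $\mathcal V,\ \mathcal G$ | Admissible vector fields and their flows |
| $\mathcal W,\ \mathfrak g$ | Attainable fields, and those attainable instantly with both signs |
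| $\mathcal K_\mu$ | Concentration function of a measure $\mu$ |
| $\mathcal P_r,\ \Pi$ | Chaos space of total order $r$ and its orthogonal projector |

## I. Introduction

A planner that knows neither the parameters nor the initial state of a machine has to apply one input to all of their possible values. Boutselis, Pan, De La Torre and Theodorou [1] proposed to shape the resulting distribution with generalized Polynomial Chaos (gPC) and Differential Dynamic Programming. Extending [2], they showed that the gPC model of a forced mechanical system is again Lagrangian, and they reduced the terminal variance of a Duffing oscillator numerically. Their method is local, and it leaves two questions open. Which distributions can a deterministic force reach? Does the gPC model have the same limits as the system?

With state feedback, density steering is available for feedback linearizable systems [3]. Recent work on nonlinear moment steering does not attempt a full description of the reachable set [4]. Without feedback, the problem belongs to ensemble control [5]. Linear ensembles have been studied in depth [6], but real-analytic ones are not controllable over parameter domains of dimension two or more [7]. An additive input also cannot change the spread that a linear system inherits from its initial state. For nonlinear systems, the Lie algebraic results of [8] cover finite ensembles of rigid bodies and continua without drift.

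Two recent works are closest to ours. Kazandjian, Pozzoli and Sigalotti [9] approximate all Hamiltonian diffeomorphisms of $T^*\mathbb R^N$ and characterize the reachable densities. Their system is known and undamped, and it has $N+1$ inputs, one of which modulates a Gaussian potential. Beauchard and Pozzoli [10] give a general criterion for the control of diffeomorphisms, under the hypothesis that certain quadratic Lie brackets can be followed in both directions.

Here the only input is one additive force, and the masses, damping and stiffnesses may all be uncertain. For structures with serially arranged hardening springs, we obtain the following results.

- Theorem III.1 gives a necessary and sufficient condition for steering two scenarios independently. Under that condition it identifies the closure of the reachable flows, uniformly over a compact parameter set of any dimension.
- Theorem IV.1 characterizes the reachable distributions and evaluates the infimum of the terminal variance, for compactly supported laws with nonatomic conditional initial distributions.
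- Theorem V.1 evaluates the same infimum for the Hermite gPC model of a Gaussian Duffing oscillator. For $r\ge2$ it lies below anything the oscillator can achieve, and it tends to zero as $r$ grows.

The main difficulty is that stretching a hardening spring can only add stiffness. A full period of fast oscillation can reverse this sign, but the period depends on the unknown parameter. We first construct a parameter-dependent stretch that gives every member of the ensemble the same period. The springs can then be reversed and cancelled in turn.

Several tools are borrowed. Saturation by large translations is due to Jurdjevic and Kupka [11], and we use it for maps as in [9], [10]. Harmonic periodicity is used to reverse a drift in [9], and polynomial approximation in the parameter is used in [5]. The alternative between the special linear and symplectic algebras appears in Brockett's study of feedback [12] and rests here on [13]. Decomposition into shears follows [14]. Permutations of cubes appear in [15], [9], majorization in [16], and the rearrangement bound on energy in [17].

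Section II formulates the problem. Sections III and IV treat flows and distributions, and Section V treats the gPC model. Section VI gives examples, Section VII discusses limitations, and Section VIII concludes. Two constructions are deferred to the appendices.

## II. Problem Formulation and Preliminaries

### A. Problem statement

Let $\Lambda$ be a compact metric space, and consider

$$M\ddot q+C\dot q+Kq+\sum_{j=1}^m a_j\,g_j(a_j^\top q)=b_0u,\qquad m\ge1. \tag{1}$$

All data depend continuously on $\lambda\in\Lambda$. The matrix $M$ is symmetric positive definite, $C$ and $K$ are arbitrary, and $a_j\neq0$. Each $g_j$ is an odd polynomial of the same degree $d\ge3$, with leading coefficient $\beta_j>0$. Linear terms of the $g_j$ are absorbed into $K$.

The input $u$ is scalar, piecewise constant and of unrestricted size. It depends on time only. Solutions are global, because the sum of the kinetic energy, $|q|^2$ and the spring potentials grows at most exponentially.

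Choose real $t_j$ with $t_j^{d-1}=\beta_j\,a_j^\top M^{-1}a_j$, and put

$$A=\begin{pmatrix}0&I\\-M^{-1}K&-M^{-1}C\end{pmatrix},\qquad b=\begin{pmatrix}0\\M^{-1}b_0\end{pmatrix},$$

$$c_j=t_j(a_j^\top,\ 0),\qquad e_j=\frac1{t_j\,a_j^\top M^{-1}a_j}\begin{pmatrix}0\\M^{-1}a_j\end{pmatrix}.$$

With $x=(q,\dot q)\in\mathbb R^n$, equation (1) becomes

$$\dot x=f(x)+bu,\qquad f(x)=Ax-\sum_{j=1}^m\varphi_j(c_jx)\,e_j. \tag{2}$$

Each $\varphi_j$ is odd, monic of degree $d$, and has no linear term. We have $c_ie_j=0$. The numbers $\Gamma_{ij}=c_iAe_j$ satisfy $\Gamma_{jj}=1$, and $\Gamma_{ij}=0$ exactly when $\Gamma_{ji}=0$.

**Assumption II.1 (serial arrangement).**

1. $\Gamma_{ij}\equiv0$ for $|i-j|\ge2$, and each $\Gamma_{j,j-1}$ vanishes either everywhere or nowhere on $\Lambda$.
2. For each $j$ there is a vector $w_j=A^ks$, where $s\in\{b,e_1,\dots,e_{j-1}\}$ and $k\ge1$ are chosen independently of $\lambda$, such that
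$$c_iA^ls\equiv0\quad(i\ge j,\ l<k),\qquad c_iw_j\equiv0\quad(i>j),$$
and $h_j=c_jw_j$ vanishes nowhere.

Thus a signal from the actuator or from an earlier spring reaches spring $j$ before any later spring. If $\Gamma_{j,j-1}\ne0$, the second condition holds with $w_j=Ae_{j-1}$, and we always make this choice. We fix the signs of $t_1,t_2,\dots$ successively so that every $h_j>0$. All data in (2) are then continuous.

Write $N_j=e_jc_j$. Our criterion consists of two conditions.

**(I)** For every $\lambda$, the only subspaces invariant under $A$ and all $N_j$ are $0$ and $\mathbb R^n$.

**(II)** The functions $c_jA^kb$ and $c_jA^ke_i$, together with the coefficients of the $\varphi_j$, separate the points of $\Lambda$.

### B. Invariants of the controlled flow

Let $\kappa=\operatorname{tr}A/n$. By Liouville's theorem, $\Phi_u^T(\lambda,\cdot)$ has Jacobian determinant $e^{n\kappa T}$ for every input.

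Assume (I). Let $\Lambda_s$ be the set of parameters at which $A-\kappa I$ and all $N_j$ are skew with respect to some nonzero alternating form $\omega$. It contains every parameter at which $K$ is symmetric and $C$ is a multiple of $M$. It equals $\Lambda$ when $n=2$.

The kernel of such an $\omega$ is invariant, so $\omega$ is symplectic. A matrix commuting with $A$ and all $N_j$ has $e_1$ as an eigenvector, and is therefore scalar by (I). Hence $\omega$ is unique up to a factor. Skewness of $N_1$ gives $\omega(e_1,\cdot)=\omega(e_1,Ae_1)\,c_1$, so we may normalize by

$$\omega_\lambda(e_1,\cdot)=c_1. \tag{3}$$

Taking limits of forms of unit norm shows that $\Lambda_s$ is closed and that $\omega_\lambda$ is continuous on it. Put $\mathfrak s_\lambda=\mathfrak{sp}(\omega_\lambda)$ on $\Lambda_s$, and $\mathfrak s_\lambda=\mathfrak{sl}_n(\mathbb R)$ elsewhere.

A *field* is a map $X(\lambda,x)$ whose $x$-derivatives of all orders are jointly continuous. It is called *constant* if it depends on $\lambda$ only. Define

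$$\mathcal V=\{X:\ D_xX(\lambda,x)\in\mathfrak s_\lambda\ \text{ for all }\lambda,x\}.$$

These fields are Hamiltonian on $\Lambda_s$ and divergence free elsewhere. Let $\mathcal G$ be the set of everywhere defined time-one maps of equations $\dot x=X_t(\lambda,x)$, where $t\mapsto X_t\in\mathcal V$ is piecewise continuous in the local $C^1$ topology.

The variable $e^{-\kappa t}x(t)$ obeys an equation with Jacobian $A-\kappa I-\sum_j\varphi_j'N_j\in\mathfrak s_\lambda$. Consequently

$$\Phi_u^T\in e^{\kappa T}\mathcal G\qquad\text{for every }u. \tag{4}$$

### C. Attainable vector fields

This subsection applies to any system $\dot x=f+bu$. Compositions, flows and brackets $[X,Y]=DY\,X-DX\,Y$ are taken at fixed $\lambda$. Limits are uniform on compact sets.

A continuous map $\Psi$ on an open subset of $\Lambda\times\mathbb R^n$ is *attainable in time* $\theta\ge0$ if, on each compact subset of its domain, it is a uniform limit of maps $\Phi_{u_k}^{T_k}$ with $T_k\to\theta$. Set

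$$\mathcal W=\{(\theta,X):\ \exp(sX)\text{ is attainable in time }\theta s\text{ for all }s>0\},$$

$$\mathfrak g=\{X:\ (0,X)\in\mathcal W\text{ and }(0,-X)\in\mathcal W\}.$$

The following rules are standard [10], [11].

**Lemma II.1.**

1. *$\mathcal W$ is a closed convex cone containing $(1,f)$, and $\mathfrak g$ is a closed Lie algebra containing $b$.*
2. *Pullback by the flow of a complete field in $\mathfrak g$ preserves $\mathcal W$ and $\mathfrak g$.*
3. *Suppose that a polynomial $\sum_kR^kX_k$ satisfies $(1,\sum_kR^kX_k)\in\mathcal W$ for all real $R$, and that $X_k\in\mathfrak g$ for $k>l\ge1$. Then $(0,X_l)\in\mathcal W$. If $l$ is odd, then $X_l\in\mathfrak g$.*

*Proof.* By concatenation of inputs and uniform continuity, attainable maps can be composed, and their times add. Limits of attainable maps are attainable in the limiting time. Gronwall's inequality then shows that $\mathcal W$ is closed.

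Sums and brackets follow from the Trotter and commutator product formulas, which converge uniformly on compact subsets of the domain of the limiting flow. Dividing $(1,f+Rb)\in\mathcal W$ by $|R|$ and letting $R\to\pm\infty$ gives $b\in\mathfrak g$.

Part 2 is conjugation of flows. For part 3, subtract the terms with $k>l$, divide by $|R|^l$, and let $R\to\pm\infty$. ∎

## III. Reachable Flows of Systems with Parametric Uncertainties

### A. The controllability criterion

A *scenario* is a point $(\lambda,x)\in\Lambda\times\mathbb R^n$.

**Theorem III.1.** *Let system (1) satisfy Assumption II.1, and let $T>0$. The following are equivalent.*

*(a) Conditions (I) and (II) hold.*

*(b) Any two distinct scenarios can be brought, by one input and at time $T$, arbitrarily close to any two prescribed states.*

*When they hold,*

$$\overline{\{\Phi_u^T\}_u}=\overline{e^{\kappa T}\mathcal G}, \tag{5}$$

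*where the closures refer to uniform convergence on compact subsets of $\Lambda\times\mathbb R^n$.*

**Remark III.1.** The set $\mathcal G$ contains all translations $x\mapsto x+w(\lambda)$ with $w$ continuous. Hence (5) includes uniform ensemble controllability between any two continuous profiles. It also shows that knowledge of $\lambda$ would not enlarge the closure, since (4) remains true for inputs that depend continuously on $\lambda$.

### B. Reversing the stiffness of a spring

The next lemma will be used both for (1) and for its gPC model.

**Lemma III.1.** *Let the drift have the form $f=(v,-Dv+F(q))$, and let $P(\lambda)$ be a continuous family of projections. Put $N=(0,Pq)$, and suppose that $(0,-N)\in\mathcal W$. Define $p=v+\Theta q$, where $\Theta=DP-\frac12PDP$. Then $\mathfrak g$ contains the three fields written in the coordinates $(q,p)$ as*

$$(0,Pq),\qquad(Pq,-Pp),\qquad(Pp,0).$$

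*Proof.* For $\varepsilon>0$ we have $(1,f-\varepsilon^{-2}N)\in\mathcal W$. In the time $\tau=t/\varepsilon$, this field gives

$$q''+Pq=-\varepsilon Dq'+\varepsilon^2F(q),\qquad q(0)=q_0,\quad q'(0)=\varepsilon v_0.$$

Thus $q=q^{(0)}+\varepsilon q^{(1)}+O(\varepsilon^2)$ in $C^1[0,2\pi]$, uniformly on compact sets of data, where

$$q^{(0)}=(I-P)q_0+\cos\tau\,Pq_0,\qquad (q^{(1)})''+Pq^{(1)}=\sin\tau\,DPq_0,$$

with $q^{(1)}(0)=0$ and $(q^{(1)})'(0)=v_0$.

Both $\sin\tau$ and $\sin\tau\cos\tau$ have zero integral over a period. Applying $I-P$ and $P$ to the last equation therefore gives $(q^{(1)})'(2\pi)=v_0$. At $\tau=2\pi-\varepsilon s$ we obtain

$$q\to q_0,\qquad v=q'/\varepsilon\to v_0+sPq_0.$$

The elapsed time tends to zero, so $N\in\mathfrak g$.

The pullback of $f$ by $\exp(RN)$ is $f+RH-R^2N$, where $H=(Pq,-DPq-Pv)$ in the coordinates $(q,v)$. Lemma II.1 gives $H\in\mathfrak g$. In the coordinates $(q,p)$ this field is $(Pq,-Pp)$.

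Now pull $f$ back by the map $(Pq,Pp)\mapsto(\sigma^{-1}Pq,\sigma Pp)$ generated by $H$. As $\sigma\to\infty$, the result is $\sigma^2(Pp,0)+O(\sigma)$. Hence $(0,(Pp,0))\in\mathcal W$, and so $(0,(Pp,-Pq))\in\mathcal W$. The flow of $(Pp,-Pq)$ is periodic, so this field lies in $\mathfrak g$. Adding $N$ completes the proof. ∎

### C. Calibration and removal of the springs

Let $\mathcal E$ be the space of constant fields in $\mathfrak g$, and define the closed linear spaces

$$\mathcal A_j=\{a\in C(\Lambda):\ ae_j\in\mathfrak g\}.$$

**Proposition III.1.** *Under Assumption II.1, $(1,Ax)\in\mathcal W$, and the following hold for every $j$.*

1. *$\mathcal A_j$ is an algebra containing $1$, the coefficients of $\varphi_j$, and $c_j\mathcal E$.*
2. *$a\,(c_jx)^ke_j\in\mathfrak g$ for all $a\in\mathcal A_j$ and $k\ge0$.*
3. *$N_jx$ belongs to a copy of $\mathfrak{sl}_2$ consisting of linear fields $L$ with $\mathcal A_jL\subset\mathfrak g$.*

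*Proof.* Split $\{1,\dots,m\}$ into maximal intervals within which $\Gamma_{j,j-1}\neq0$. We treat these intervals in increasing order. Let $J$ be one of them, with first element $j_0$. Assume that the claims hold for $j<j_0$ and that $(1,f_J)\in\mathcal W$, where

$$f_J=Ax-\sum_{i\ge j_0}\varphi_i(c_ix)e_i.$$

For $w\in\mathcal E$ we have $(1,f_J(x+Rw))\in\mathcal W$. The leading coefficient in $R$ gives two rules, the second after polarization:

$$w\in\mathcal E,\quad c_iw\equiv0\ \ (i\ge j_0)\quad\Longrightarrow\quad Aw\in\mathcal E, \tag{6}$$

$$y_1,\dots,y_d\in\mathcal E\quad\Longrightarrow\quad\sum_{i\ge j_0}(c_iy_1)\cdots(c_iy_d)\,e_i\in\mathcal E. \tag{7}$$

By (6), $a\in\mathcal A_j$ implies $aAe_j\in\mathcal E$. In particular $\mathcal A_j\subset c_j\mathcal E$.

*Step 1: for $j\in J$, $\mathcal A_j=c_j\mathcal E$ is a unital algebra.* We use induction on $j$. The source $s$ in Assumption II.1 lies in $\mathcal E$, so $w_j\in\mathcal E$ by (6).

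Take $y_1=w_j$ in (7). The terms with $i>j$ vanish, and those with $i<j$ lie in $\mathcal E$ by induction. Therefore

$$h_j\,(c_jy_2)\cdots(c_jy_d)\in\mathcal A_j\qquad(y_2,\dots,y_d\in\mathcal E). \tag{8}$$

It follows that $h_j^d\in\mathcal A_j$ and $h_j^{d-1}\mathcal A_j\subset\mathcal A_j$. Since $h_j>0$, the Weierstrass theorem shows that $\mathcal A_j$ is stable under multiplication by every continuous function of $h_j$. Thus $1\in\mathcal A_j$, and the factor $h_j$ can be removed from (8). As $d\ge3$ and $1\in c_j\mathcal E$, any product of two elements of $c_j\mathcal E$ lies in $\mathcal A_j$.

*Step 2: a stretch that is the same for all parameters.* For $i,j\in J$, applying $c_j$ to $aAe_i$ gives $\Gamma_{ji}\mathcal A_i\subset\mathcal A_j$. For neighboring indices, $\Gamma_{ji}$ is a nowhere vanishing element of $\mathcal A_j$, and so is invertible in that algebra. Hence the algebras $\mathcal A_j$, $j\in J$, coincide, and they contain the entries of $\Gamma_J=(\Gamma_{ij})_{i,j\in J}$.

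The matrix $(c_iw_j)$ is triangular with nonzero diagonal. The $a_j$ are therefore independent, and the rescaled Gram matrix $\Gamma_J$ is invertible. Its inverse has entries in the same algebra. Thus

$$w^j=\sum_{i\in J}(\Gamma_J^{-1})_{ij}\,Ae_i\in\mathcal E,\qquad c_iw^j=\delta_{ij}\quad(i\ge j_0).$$

*Step 3: control of one spring.* Fix $j\in J$ and put $z_1=c_jx$. Then

$$f_J(x+Rw^j)=f_J(x)+RAw^j-\big[\varphi_j(z_1+R)-\varphi_j(z_1)\big]e_j. \tag{9}$$

The coefficient of $R^d$ lies in $\mathfrak g$. The coefficient of $R^{d-1}$ then gives $(0,-z_1e_j)\in\mathcal W$.

Write $c_j=(\hat c,0)$ and $e_j=(0,\hat e)$. Since $\hat c\hat e=1$, Lemma III.1 applies with $P=\hat e\hat c$. Use the coordinates $z_1$, $z_2=\hat cp$, $(I-P)q$ and $(I-P)p$, in which $e_j=\partial_2$. We obtain

$$z_1\partial_2,\qquad H=z_1\partial_1-z_2\partial_2,\qquad z_2\partial_1\quad\in\mathfrak g. \tag{10}$$

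Since $d-2$ is odd, the coefficient of $R^{d-2}$ in (9) now lies in $\mathfrak g$. It equals $-\binom d2z_1^2\partial_2$ plus a constant field. The operator $\operatorname{ad}_H^3-\operatorname{ad}_H$ annihilates constant fields and multiplies $z_1^2\partial_2$ by $24$. Hence $z_1^2\partial_2\in\mathfrak g$. The identities

$$Y=[z_1^2\partial_2,z_2\partial_1]=z_1^2\partial_1-2z_1z_2\partial_2,\qquad[Y,z_1^k\partial_2]=(k+2)z_1^{k+1}\partial_2$$

give $z_1^k\partial_2\in\mathfrak g$ for all $k$.

For $a\in\mathcal A_j$ we have $a\partial_1=[a\partial_2,z_2\partial_1]\in\mathfrak g$. Its bracket with $z_1^{k+1}\partial_2$ proves claim 2. Bracketing $az_1\partial_2$ with the fields (10) proves claim 3.

*Step 4: removal.* By claim 2, we may delete the term $z_1^de_j$ from $f_J$. If $d\ge5$, translation by $Rw^j$ then has leading term $-R^{d-2}\varphi_{j,d-2}\,e_j$, where $\varphi_{j,d-2}$ is the next coefficient of $\varphi_j$. So this coefficient lies in $\mathcal A_j$, and its term can be deleted as well. Continue through the odd degrees down to $3$.

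Doing this for every $j\in J$ removes these springs from the drift and completes the induction. ∎

**Lemma III.2.** *If (I) and (II) also hold, then $\mathcal A_j=C(\Lambda)$ for all $j$.*

*Proof.* Since $(1,Ax)\in\mathcal W$, translation gives $A\mathcal E\subset\mathcal E$. Therefore

$$c_jA^kb\in\mathcal A_j,\qquad(c_jA^ke_i)\,\mathcal A_i\subset\mathcal A_j. \tag{11}$$

Fix $\lambda\neq\lambda'$. Let $S$ be the set of $j$ for which $\mathcal A_j$ does not separate these points, and suppose that $S\neq\emptyset$.

For $i\notin S$, choose $a\in\mathcal A_i$ with $a(\lambda)=1$ and $a(\lambda')=0$. By (11), $c_jA^ke_i$ vanishes at $\lambda$ for all $j\in S$ and all $k$. At $\lambda$, the span of the $A^ke_i$ with $i\notin S$ is thus a proper subspace invariant under $A$ and every $N_j$. By (I) it is zero, so $S$ contains every index.

None of the functions in (II) then separates $\lambda$ from $\lambda'$, which is a contradiction. The Stone–Weierstrass theorem finishes the proof. ∎

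### D. Generation of all admissible fields

We use the following theorem of Cartan, proved in [13]: *an irreducible complex Lie subalgebra of $\mathfrak{gl}_n(\mathbb C)$ that contains a matrix of rank one is $\mathfrak{sl}_n(\mathbb C)$, the algebra of a symplectic form, or the sum of one of these with the scalars.*

**Proposition III.2.** *Under Assumption II.1, (I) and (II), we have $\mathcal V\subset\mathfrak g$.*

*Proof.* Let $\mathfrak h=\{X:\ aX\in\mathfrak g\text{ for all }a\in C(\Lambda)\}$. This is a closed Lie algebra and a $C(\Lambda)$-module, invariant under the flows of its complete elements. Let $\mathfrak l$ be its subalgebra of linear fields, regarded as matrix functions. Write $\mathfrak h_\lambda$ and $\mathfrak l_\lambda$ for their values at $\lambda$.

*Step 1: an ideal normalized by $A$.* Let $N'=gN_jg^{-1}$, where $g$ is a product of exponentials of elements of $\mathfrak l$. Then $N'\in\mathfrak l$ has rank one and square zero. For $a\in C(\Lambda)$,

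$$(I-RaN')\,A\,(I+RaN')=A+Ra[A,N']-R^2a^2\operatorname{tr}(AN')\,N'.$$

The last coefficient lies in $\mathfrak g$, so Lemma II.1 gives $[A,N']\in\mathfrak l$.

Fix $\lambda$, and let $\mathfrak t$ be the span of all the matrices $N'(\lambda)$. It is the ideal of $\mathfrak l_\lambda$ generated by the $N_j$, and $[A,\mathfrak t]\subset\mathfrak l_\lambda$. It contains the simple algebras (10). The ideal $[\mathfrak t,\mathfrak t]$ therefore contains every $N_j$ and equals $\mathfrak t$. By the Jacobi identity,

$$[A,\mathfrak t]=[A,[\mathfrak t,\mathfrak t]]\subset[\mathfrak l_\lambda,\mathfrak t]\subset\mathfrak t.$$

*Step 2: $\mathfrak t$ is irreducible.* Let $W$ be invariant under $\mathfrak t$. It is then invariant under all $e^{tA}N_je^{-tA}$. For each $j$ and $t$, either $e^{tA}e_j\in W$ or $c_je^{-tA}W=0$. By analyticity, for each $j$ one of these alternatives holds for all $t$.

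Let $S$ be the set of $j$ satisfying the first alternative. If $S\ne\emptyset$, the span of the $A^ke_j$, $j\in S$, is a nonzero subspace of $W$ invariant under $A$ and all $N_j$. Thus $W=\mathbb R^n$. If $S=\emptyset$, then $W$ lies in the common kernel of the $c_jA^k$, which is zero by (I).

*Step 3: $\mathfrak s_\lambda\subset\mathfrak l_\lambda$.* A real matrix commuting with $\mathfrak t$ has the eigenvector $e_1$ and is therefore scalar. Hence the complexification of $\mathfrak t$ is irreducible. It is also perfect, so by Cartan's theorem it is special linear or symplectic.

In the first case $\mathfrak t=\mathfrak{sl}_n(\mathbb R)$. In the second, the real or imaginary part of the invariant form is a nonzero real invariant form $\omega$. It is nondegenerate by irreducibility, and $\mathfrak t=\mathfrak{sp}(\omega)$ by dimension. Since $A$ normalizes $\mathfrak t$, it lies in $\mathfrak{sp}(\omega)+\mathbb RI$. Thus $\lambda\in\Lambda_s$ and $\mathfrak t=\mathfrak s_\lambda$.

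*Step 4: nonlinear fields.* The space $\mathfrak h_\lambda$ contains all $(c_1x)^ke_1$ and is invariant under the connected group of $\mathfrak s_\lambda$.

Suppose $\lambda\in\Lambda_s$. By (3) and the transitivity of the symplectic group on nonzero vectors, $\mathfrak h_\lambda$ contains all $\omega_\lambda(w,x)^kw$. Their Hamiltonians are powers of linear forms, which span the polynomials.

Suppose $\lambda\notin\Lambda_s$, so that $n\ge4$. The action of $SL_n$ gives all shears $\ell(x)^kw$ with $\ell(w)=0$. By the Poincaré lemma, a divergence-free field is a sum of fields $(\partial_jh)\partial_i-(\partial_ih)\partial_j$. Such a field is a shear when $h$ is a power of a linear form.

In both cases, local $C^1$ approximation of the potentials by polynomials shows that $X(\lambda,\cdot)\in\overline{\mathfrak h_\lambda}$ for every $X\in\mathcal V$. An element of $\mathfrak h$ that approximates $X$ on a ball at one parameter does so at nearby parameters. A partition of unity on $\Lambda$ now gives $X\in\mathfrak h$. ∎

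### E. Proof of Theorem III.1

Assume (a). Since $f-\kappa x\in\mathcal V\subset\mathfrak g$, we have $(1,\kappa x)\in\mathcal W$.

Let $\Psi$ be everywhere defined and attainable in time zero. Then $e^{\kappa(T-\delta)}\Psi$ is attainable in time $T-\delta$. Approximate it on a given compact set in a time between $T-2\delta$ and $T$, and apply $u=0$ for the remaining time. Letting $\delta\to0$ shows that

$$e^{\kappa T}\Psi\in\overline{\{\Phi_u^T\}_u}.$$

Every $\Psi\in\mathcal G$ is attainable in time zero, by Proposition III.2 and piecewise constant approximation of $X_t$. Together with (4), this proves (5).

Translations give (b) for two scenarios with different parameters. For equal parameters, combine translations with exponentials of $\mathfrak l$, whose products act transitively on nonzero vectors.

Conversely, suppose that (I) fails at $\lambda$, with invariant subspace $W$. For each $j$, either $e_j\in W$ or $c_jW=0$. The dynamics therefore descend to $\mathbb R^n/W$. Two states that differ by an element of $W$ always do so, and (b) fails.

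Finally, suppose that (I) holds but that the functions in (II) agree at $\lambda\ne\lambda'$. By (I), the realizations $(A,(e_j),(c_j))$ at these parameters are controllable and observable. They have the same Markov parameters, so they are related by a similarity $S$. Observability gives $Sb(\lambda)=b(\lambda')$, and the force laws agree. Hence $\Phi_u^T(\lambda',Sx)=S\,\Phi_u^T(\lambda,x)$ for every $u$, and (b) fails. ∎

## IV. Optimal Control of the Terminal Distribution

For a probability measure $\mu$ on $\mathbb R^n$, define

$$\mathcal K_\mu(s)=\sup\{\mu(B):\ |B|\le s\},$$

where $|B|$ is Lebesgue measure. This equals the mass of the singular part of $\mu$ plus the integral over $[0,s]$ of the decreasing rearrangement of its density. In particular, $\mathcal K_\mu$ is continuous and concave. Write $\nu\prec\mu$ when $\mathcal K_\nu\le\mathcal K_\mu$.

Let $(\lambda,x(0))$ be random, and let $\rho$ be the law of $\lambda$. Denote by $\mu_\lambda$ the conditional law of $x(0)$, and by $\mu^T_\lambda$ its image under $x\mapsto e^{\kappa T}x$.

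**Theorem IV.1.** *Suppose that Assumption II.1, (I) and (II) hold, that $x(0)$ is bounded, and that almost every $\mu_\lambda$ is nonatomic. Fix $T>0$. Let $\pi$ be a compactly supported law on $\Lambda\times\mathbb R^n$ with marginal $\rho$ and conditional laws $\nu_\lambda$. Then $\pi$ is a weak limit of laws of $(\lambda,x(T))$ if and only if*

$$\nu_\lambda\prec\mu_\lambda^T\qquad\text{for almost every }\lambda. \tag{12}$$

*In that case the approximating laws can be supported in one compact set, so all moments converge. Moreover, for every target $x^*$,*

$$\inf_u\mathbb E|x(T)-x^*|^2=\inf_u\operatorname{tr}\operatorname{cov}x(T)=\mathbb E\left[e^{2\kappa T}\int_0^\infty\Big(1-\mathcal K_{\mu_\lambda}(\alpha_nt^{n/2})\Big)dt\right], \tag{13}$$

*where $\alpha_n$ is the volume of the unit ball.*

The proof uses the following lemma, in which "dist" is the Wasserstein distance of order one.

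**Lemma IV.1.** *Let $\nu\prec\mu$ be supported in the ball of radius $L$, with $\mu$ nonatomic. Fix a constant symplectic form and $\varepsilon>0$. There is a finite composition $\Psi$ of Hamiltonian flows such that $\operatorname{dist}(\Psi_\#\mu,\nu)<\varepsilon$. The Hamiltonians are smooth and supported in a ball that depends only on $L$ and $n$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem IV.1.* For any input, the conditional probability that $x(T)$ lies in an open set $O$ is at most $\mathcal K_{\mu_\lambda^T}(|O|)$, by Liouville's theorem. For continuous $a\ge0$, the function $a(\lambda)1_O(x)$ is lower semicontinuous. Every weak limit therefore satisfies

$$\int a\,\nu_\lambda(O)\,d\rho\le\int a\,\mathcal K_{\mu_\lambda^T}(|O|)\,d\rho.$$

Let $O$ range over the finite unions of rational open boxes. Outer regularity and continuity of $\mathcal K$ give (12).

Conversely, assume (12). Let $\nu'_\lambda\prec\mu_\lambda$ be the image of $\nu_\lambda$ under $e^{-\kappa T}$. By Lusin's theorem, there is a compact set $\Lambda'$ of probability greater than $1-\varepsilon$ on which the hypotheses hold and $(\mu_\lambda,\nu'_\lambda)$ is weakly continuous.

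Near each $\lambda_0\in\Lambda'$, choose a continuous family of constant symplectic forms that agrees with $\omega_\lambda$ on $\Lambda_s$. This is possible by Tietze's theorem, since $\Lambda_s$ is closed. The Hamiltonian fields of these forms have derivatives in $\mathfrak s_\lambda$. The Hamiltonians supplied by Lemma IV.1 at $\lambda_0$ give an error below $\varepsilon$ at all nearby points of $\Lambda'$.

Choose finitely many disjoint compact subsets of $\Lambda'$, each inside one of these neighborhoods, with total probability greater than $1-2\varepsilon$. Multiply the corresponding fields by cutoffs in $\lambda$ that equal one on these sets and have disjoint supports in the neighborhoods.

We obtain $\Psi\in\mathcal G$, equal to the identity outside a fixed ball, for which the law of $(\lambda,e^{\kappa T}\Psi(\lambda,x(0)))$ is within $O(\varepsilon)$ of $\pi$. Theorem III.1 realizes this map uniformly on the initial support. This proves sufficiency, with uniformly bounded supports.

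For (13), Liouville's theorem gives

$$\mathbb P\big(|x(T)-x^*|^2>t\ \big|\ \lambda\big)\ge1-\mathcal K_{\mu_\lambda}\big(e^{-n\kappa T}\alpha_nt^{n/2}\big). \tag{14}$$

Integration gives the lower bound for every $x^*$, and hence for the variance.

For the upper bound, let $\nu_\lambda$ be the radial measure that gives mass $\mathcal K_{\mu^T_\lambda}(s)$ to the closed ball of volume $s$ about $x^*$. These measures have uniformly bounded supports, and concavity gives $\mathcal K_{\nu_\lambda}=\mathcal K_{\mu^T_\lambda}$. They satisfy (12) and give equality in (14). ∎

**Remark IV.1.** The stiffnesses affect (13) only through any dependence of the initial law on $\lambda$. If the $\mu_\lambda$ are singular, then $\mathcal K_{\mu_\lambda}\equiv1$. Condition (12) is then automatic and the infimum is zero.

## V. Polynomial Chaos Representation of the Minimum Variance Problem

Let $\xi_0,\xi_1,\xi_2$ be independent standard Gaussian variables. Consider

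$$\ddot q+\gamma\dot q+\lambda q+q^3=u, \tag{15}$$

$$\lambda=\bar\lambda+s_0\xi_0,\qquad q(0)=\bar q+s_1\xi_1,\qquad\dot q(0)=\bar v+s_2\xi_2,$$

where $s_0,s_1,s_2>0$. This is the oscillator studied in [1], with the initial velocity also uncertain.

Let $\mathcal P_r$ be the space of polynomials in $\xi$ of total degree at most $r$, with the Gaussian inner product, and let $\Pi$ be the projector onto it. The gPC model is

$$\dot Q=V,\qquad\dot V=-\gamma V-\Pi(\lambda Q+Q^3)+u,\qquad Q,V\in\mathcal P_r, \tag{16}$$

with the same initial data. Write $X_r=(Q,V)$.

**Theorem V.1.** *Let $T>0$, $r\ge1$ and $x^*\in\mathbb R^2$. The oscillator (15) satisfies*

$$\mathbb E|x(T)-x^*|^2\ge2s_1s_2e^{-\gamma T}\qquad\text{for every input}, \tag{17}$$

*whereas its gPC model (16) satisfies*

$$\inf_u\mathbb E|X_r(T)-x^*|^2=\inf_u\operatorname{tr}\operatorname{cov}X_r(T)=\frac{2s_1s_2e^{-\gamma T}}{r}. \tag{18}$$

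*Proof.* Inequality (14) needs no compactness. Here $n=2$, $\kappa=-\gamma/2$ and $\mathcal K_{\mu_\lambda}(s)=1-e^{-s/(2\pi s_1s_2)}$. Integration gives (17).

For (18), let $\mathcal R=\xi_1\partial_{\xi_2}-\xi_2\partial_{\xi_1}$. This derivation preserves $\mathcal P_r$ and annihilates $\lambda$. By rotation invariance, $\mathbb E[\mathcal Rg]=0$ for every polynomial $g$, so $\mathcal R$ is skew-adjoint.

With $\zeta=(\xi_1+i\xi_2)/\sqrt2$, the monomial $\xi_0^a\zeta^b\bar\zeta^c$ is an eigenvector of $\mathcal R$ with eigenvalue $i(b-c)$. The norm of $\mathcal R$ on $\mathcal P_r$ is therefore $r$.

Consider the Noether charge $J=\mathbb E[Q\,\mathcal RV]$, for which $J(0)=s_1s_2$. Since $\mathcal RQ\in\mathcal P_r$,

$$\dot J=-\mathbb E[(\mathcal RQ)\dot V]=-\gamma J+\mathbb E\Big[\mathcal R\Big(\tfrac12\lambda Q^2+\tfrac14Q^4-uQ\Big)\Big]=-\gamma J.$$

Subtracting the means of $Q$ and $V$ does not change $J$. At time $T$ this gives

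$$s_1s_2e^{-\gamma T}\le r\sqrt{\operatorname{var}Q\,\operatorname{var}V}\le\frac r2\,(\operatorname{var}Q+\operatorname{var}V).$$

This is the lower bound in (18). The matching upper bound is proved in Appendix B. ∎

**Remark V.1.** Add a running cost $\varepsilon\int_0^Tu^2dt$, as in [1]. As $\varepsilon\to0$, the optimal value of the gPC problem decreases to (18). For every $r\ge2$ and all sufficiently small $\varepsilon$, it is therefore lower than the terminal cost of any input applied to the true oscillator.

## VI. Examples

### A. Example: Duffing oscillator

Consider $\ddot q+\gamma\dot q+kq+\beta q^3=u$, with $(\gamma,k,\beta)$ in any compact subset of $\mathbb R^2\times(0,\infty)$. We have

$$c_1Ab=\sqrt\beta,\qquad c_1A^2e_1=-\gamma,\qquad c_1A^3e_1=\gamma^2-k.$$

Thus Assumption II.1 and (II) hold. Condition (I) holds because $(A,e_1,c_1)$ is controllable and observable. Theorem III.1 applies with all three coefficients uncertain.

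In the simulation of [1], the stiffness and initial position are Gaussian and the initial velocity is known. Condition on a compact set of probability close to one. By Remark IV.1, the true terminal state can be made arbitrarily close to any target in probability, in any time $T>0$.

### B. Example: a structure with one nonlinear spring

Let $m=1$, with any number of degrees of freedom. Assumption II.1 says only that the linear transfer function from the force to the elongation has a finite relative degree independent of $\lambda$. Condition (I) says that $(A,e_1,c_1)$ is controllable and observable. The force need not act at the spring, and $(A,b)$ need not be controllable.

### C. Example: Fermi–Pasta–Ulam–Tsingou chain

Take $N$ known masses in a row, with the force on the first and the last tied to a wall. In the standard basis $\delta_j$, this means $b_0=\delta_1$, $a_j=\delta_j-\delta_{j+1}$ for $j<N$, and $a_N=\delta_N$. Let $\lambda=(C,K,g_1,\dots,g_N)$ range over any compact set of data allowed in (1).

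The matrix $\Gamma$ is tridiagonal with nonzero neighboring entries, and $w_1=Ab$ stretches only the first spring. Hence Assumption II.1 holds.

The forms $c_j,c_jA$ span the dual space, so a nonzero invariant subspace contains some $e_j$. Applying $N_{j\pm1}A$ shows that it contains all $e_j$, and then all $Ae_j$. This proves (I).

The numbers $c_1Ab$ and $\Gamma_{j,j-1}$ determine the $t_j$. The numbers $c_jA^2e_i$ and $c_jA^3e_i$ then determine $M^{-1}C$ and $(M^{-1}C)^2-M^{-1}K$, and the $\varphi_j$ determine the $g_j$. This proves (II). One force at the free end therefore yields (5) on the whole $2N$-dimensional phase space.

## VII. Discussion

The results concern approximate reachability, and we give no bound on the size or bandwidth of the inputs. The constructed trajectories make large, short excursions. State constraints and running state costs are therefore not covered.

Some growth of the restoring force is necessary. If the drift is globally Lipschitz, the maps $\Phi_u^T$ have a Lipschitz constant independent of $u$, and (5) is false. We do not know whether Assumption II.1 can be removed. Configuration-dependent inertia, as in the quadrotor of [1], is outside our class.

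Compact support is used to obtain convergence of moments. For the Gaussian oscillator we prove only the lower bound (17), so the ratio between the true and the gPC infimum is at least $r$. Theorem V.1 does not contradict convergence of gPC for a fixed input. The inputs in Appendix B depend on $r$ and move the uncertainty into the highest retained chaos degree.

## VIII. Conclusion

For structures with serially arranged polynomial hardening springs, the ability to steer two scenarios implies the ability to approximate every parameter-dependent flow compatible with the volume and symplectic invariants. For bounded initial states with nonatomic conditional laws, this determines the reachable compactly supported distributions and the infimum of the terminal variance. In the Gaussian Duffing problem, the Lagrangian structure of the gPC model preserves a variance bound, but that bound is exactly $r$ times smaller than Liouville's.

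## Appendix A: Proof of Lemma IV.1

Choose a cube $U$ of side $4L$ containing the ball of radius $L$. After a small generic shift, all its dyadic grid hyperplanes are $\mu$-null. Divide $U$ into half-open dyadic cubes $U_1,\dots,U_p$ of equal volume $s$ and diameter less than $\delta$.

*Step 1: division of the mass.* Order $U$ by decreasing density of $\mu$, with the singular part first. This gives a Borel partition $D_1,\dots,D_p$ with

$$|D_i|=s,\qquad\mu(D_1\cup\dots\cup D_i)=\mathcal K_\mu(is).$$

Since $\nu\prec\mu$, the vector $(\nu(U_i))$ is majorized by $(\mu(D_i))$. By the Hardy–Littlewood–Pólya theorem, $\nu(U_i)=\sum_jS_{ij}\mu(D_j)$ for a doubly stochastic matrix $S$.

Both $\mu$ and Lebesgue measure are nonatomic. By Lyapunov's convexity theorem, each $D_j$ splits into pieces carrying the fractions $S_{ij}$ of both its mass and its volume. Regrouping gives a partition $B_1,\dots,B_p$ with $|B_i|=s$ and $\mu(B_i)=\nu(U_i)$.

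*Step 2: reduction to cells.* Choose compact sets $F_i\subset B_i$ with $|F_i|<s$ and total mass greater than $1-\delta$. In a sufficiently fine dyadic grid, no cell meets two of the $F_i$, and the cells meeting $F_i$ have total volume less than $s$. Assign these cells injectively to cells of $U_i$. Shrink all cells slightly about their centers, losing mass less than $\delta$.

*Step 3: moving the cells.* A shrunken cell can be translated into an adjacent empty cell by a linear Hamiltonian cut off inside the union of the two cells.

In a cube of side $8L$ at distance $L$ from $U$, designate as parking places the grid cells whose indices are all even. There are enough of them to hold all cells of $U$. Since $n\ge2$, the other cells form a connected set adjacent to every parking place.

Slide the occupied cells out of $U$ in order of decreasing first coordinate. Each can then be moved to any prescribed free parking place. The target configuration can be moved to the same labeled parking configuration in the same way. Following the first sequence of moves by the reverse of the second realizes the assignment, inside a ball that depends only on $L$ and $n$.

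The resulting map sends a part of $B_i$ into $U_i$ for each $i$, and these parts have total mass greater than $1-2\delta$. Hence $\operatorname{dist}(\Psi_\#\mu,\nu)\le C_{L,n}\,\delta$. ∎

## Appendix B: The Upper Bound in Theorem V.1

We apply Section II-C to the finite-dimensional system (16), with a one-point parameter set. Fields are written as pairs $(\dot Q,\dot V)$.

*Step 1: basic fields.* The input field $(0,1)$ lies in $\mathfrak g$. Translating the drift along it gives $(1,-\gamma)\in\mathfrak g$, and so $(1,0)\in\mathfrak g$. Replacing $Q$ by $Q+R$ adds to the drift the field

$$\big(0,\ -R^3-3R^2Q-R\,(3\Pi Q^2+\lambda)\big).$$

Lemma II.1 and Lemma III.1, with $P=I$, show that $\mathfrak g$ contains all traceless $2\times2$ matrices acting on $(Q,V)$. Lemma II.1 then gives $(0,3\Pi Q^2+\lambda)\in\mathfrak g$.

The two summands have eigenvalues $3$ and $1$ under the bracket with $(Q,-V)$. Since $s_0\ne0$, both $(0,\Pi Q^2)$ and $(0,\xi_0)$ lie in $\mathfrak g$.

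Put $Z=Q+iV$, $\ I_0=2s_1s_2$ and $\psi_l=\zeta^l/\sqrt{l!}$. The $\psi_l$ are orthonormal. A translation and a map $(Q,V)\mapsto(tQ,V/t)$ bring the initial state to $Z=\sqrt{I_0}\,\psi_1$ in time zero. If $r=1$, go to Step 5. From now on let $r\ge2$.

*Step 2: separate access to each chaos degree.* Suppose that a constant field $(0,w)$ lies in $\mathfrak g$. Then so does $(w,0)$, and its bracket with $(0,\Pi Q^2)$ gives $(0,\Pi(wQ))\in\mathfrak g$. Apply this to $w=\xi_0$. A further bracket with $(\xi_0,0)$ gives $(0,\xi_0^2)\in\mathfrak g$, so it also applies to $w=\xi_0^2$.

Let $\mathcal J$ be the space of symmetric operators $S$ on $\mathcal P_r$ with $(0,SQ)\in\mathfrak g$. It contains $I$, $L=\Pi\xi_0\Pi$ and $\Pi\xi_0^2\Pi$. A quarter rotation shows that $(SV,0)\in\mathfrak g$ for $S\in\mathcal J$.

Bracketing $(S'V,0)$ twice with $(0,SQ)$ gives a nonzero multiple of $(0,SS'SQ)$. Hence $\mathcal J$ is closed under $(S,S')\mapsto SS'S$. In particular, it contains all polynomials in any one of its elements.

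Let $\eta_a(\xi_0)$ be the orthonormal Hermite polynomials, and let $\mathcal H_l$ be the Hermite chaos of degree $l$ in $(\xi_1,\xi_2)$. Then $\mathcal P_r=\bigoplus_{a+l\le r}\eta_a\mathcal H_l$, and

$$\xi_0\eta_a=\sqrt{a+1}\,\eta_{a+1}+\sqrt a\,\eta_{a-1}.$$

The truncation defect $\Pi\xi_0^2\Pi-L^2\in\mathcal J$ therefore vanishes when $a+l<r$, and equals $r-l+1$ on $\eta_{r-l}\mathcal H_l$. These eigenvalues are distinct. Thus the orthogonal projector $E_l$ onto $\eta_{r-l}\mathcal H_l$ lies in $\mathcal J$.

On $\bigoplus_{a\le r-l}\eta_a\mathcal H_l$, the operator $L$ is a tridiagonal matrix with nonzero neighboring entries, tensored with the identity. The last basis vector of such a matrix is cyclic. So there is a polynomial $p_l$ with $p_l(L)(\eta_{r-l}g)=g$ for all $g\in\mathcal H_l$. It follows that

$$\Pi_l=p_l(L)\,E_l\,p_l(L)\in\mathcal J$$

is the orthogonal projector onto $\mathcal H_l$.

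Put $Z_l=\Pi_lZ$. The fields $(\Pi_lV,-\Pi_lQ)\in\mathfrak g$ generate independent symplectic rotations $Z_l\mapsto e^{i\theta_l}Z_l$ for $1\le l\le r$.

*Step 3: interactions between degrees.* The field $(0,\Pi Q^2)$ has Hamiltonian $-\frac13\mathbb E[Q^3]$. Fix $1\le l<r$, and average its pullbacks by these rotations against $\sin(\theta_1+\theta_l-\theta_{l+1})$. The only cubic monomials with the corresponding characters are $Z_1Z_l\bar Z_{l+1}$ and its conjugate. Hence $\mathfrak g$ contains the Hamiltonian field of $\operatorname{Im}\mathbb E[Z_1Z_l\bar Z_{l+1}]$. This field is

$$\dot Z_1=\Pi_1(\bar Z_lZ_{l+1}),\qquad\dot Z_l=\Pi_l(\bar Z_1Z_{l+1}),\qquad\dot Z_{l+1}=-\Pi_{l+1}(Z_1Z_l),$$

where the first two expressions are added when $l=1$.

The function $\psi_l$ spans the $il$-eigenspace of $\mathcal R$ in the complexification of $\mathcal H_l$, and $\psi_1\psi_l=\sqrt{l+1}\,\psi_{l+1}$. The set of states $Z=\sum_{l=1}^rz_l\psi_l$ with real $z_l$ is therefore invariant. After rescaling time, the equations on it are

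$$\dot z_1=z_lz_{l+1},\qquad\dot z_l=z_1z_{l+1},\qquad\dot z_{l+1}=-z_1z_l\qquad(l\ge2), \tag{19}$$

$$\dot z_1=2z_1z_2,\qquad\dot z_2=-z_1^2\qquad(l=1). \tag{20}$$

They conserve $\sum_ll\,z_l^2$, so their solutions exist for all time.

*Step 4: transfer to the highest degree.* Start from $(\varepsilon,0,\dots,0,z_r)$, where $\varepsilon>0$ and $\varepsilon^2+rz_r^2=I_0$. Apply (19) for $l=r-1,\dots,2$ in turn.

At the start of each stage $z_l=0$. Since $z_1^2-z_l^2$ is conserved, $z_1\ge\varepsilon$ throughout. The pair $(z_l,z_{l+1})$ rotates with angular speed $z_1$, so we can stop when $z_{l+1}=0$.

Finally apply (20). Here $z_1$ stays positive and $\dot z_2=-(I_0-2z_2^2)$. Thus $z_2$ vanishes at a finite positive or negative time, and the state is then $(\sqrt{I_0},0,\dots,0)$.

All these fields lie in $\mathfrak g$, so the path can be reversed. From $\sqrt{I_0}\,\psi_1$ we therefore attain, in time zero, a state with

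$$\mathbb E|Z|^2=\varepsilon^2+\frac{I_0-\varepsilon^2}{r}.$$

*Step 5: holding the state until time $T$.* Let $\bar f$ be the average of the pullbacks of the drift by the rotations $Z\mapsto e^{i\theta}Z$. Lemma II.1 gives $(1,\bar f)\in\mathcal W$. Along the original drift,

$$\frac d{dt}\mathbb E|Z|^2=2\,\mathbb E\big[V(Q-\lambda Q-Q^3)\big]-2\gamma\,\mathbb E[V^2].$$

Along a rotation, the first term is the $\theta$-derivative of a periodic function and averages to zero. The second averages to $-\gamma\mathbb E|Z|^2$. Hence the flow of $\bar f$ multiplies $\mathbb E|Z|^2$ by $e^{-\gamma t}$.

Follow this flow for time $T-\delta$, and then translate by $x^*$. Approximate the whole sequence by an actual input, and fill the remaining time with $u=0$, as in Section III-E. Letting $\delta\to0$ and then $\varepsilon\to0$ gives

$$\inf_u\mathbb E|X_r(T)-x^*|^2\le\frac{I_0\,e^{-\gamma T}}r.$$

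The variance is no larger than this mean square error, so (18) follows. ∎
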